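# DOUBLY EXPONENTIAL GROWTH IN POLICY ITERATION WITH IMPRECISE REWARD PARAMETERS

Claude

*Autonomous unpublished manuscript*

White and El-Deib gave a policy iteration algorithm that works with sets of policies and solves discounted dynamic programs whose rewards are affine in $N$ imprecisely known parameters. We determine how fast these sets can grow from one initial policy, for $n$ states, at most two actions per state, and any fixed discount factor. For fixed $N$ and $t$, with ties broken by a fixed order, the largest possible set after $t$ iterations has size $\Theta(n^{e_t})$, where $e_t=N^t+2(N+\cdots+N^{t-1})$. The corresponding exponent for successive approximations is at most $Nt$. With two parameters, the algorithm can produce $2^{\Omega(n)}$ irredundant policies in $O(\log n)$ iterations. This can happen when one policy is optimal for every parameter value and the initial policy differs from it in only one state. With one parameter, deciding whether a given iterate is positive at a given point is PSPACE-complete, the iteration number being written in unary.

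---

Suppose that the rewards of a Markov decision process are affine in a parameter that is known only to lie in a given set. White and El-Deib (1986) proposed finding the possibly optimal policies by an extension of the policy iteration algorithm of Howard (1960). Their algorithm holds a set of policies and forms the upper envelope of their value functions. It then replaces the set by the policies that are greedy for this envelope at some parameter value. They proved finite convergence, and they left open both the computational feasibility of the algorithm and its comparison with successive approximations. Improvement against an envelope has since reappeared as parallel rollout (Chang, Givan and Chong 2004) and, in a slightly different form, as generalized policy improvement (Barreto et al. 2017).

Earlier work points to two reasons why such an algorithm might be slow:

1. Ordinary policy iteration can take exponentially many steps when the discount factor is close to one (Fearnley 2010; Hollanders, Delvenne and Jungers 2012; Zhong and Ye 2026).
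2. The answer can be large, since recursions built from maxima and sums can have exponentially many affine pieces in one variable (Hrubeš and Yehudayoff 2023).

The first difficulty disappears when the discount factor is fixed (Ye 2011; Hansen, Miltersen and Zwick 2013). The second affects every method that lists the answer, and it has prompted methods whose effort is governed by the number of nondominated policies (Regan and Boutilier 2010). We know of no earlier lower bound for the White–El-Deib algorithm other than those inherited from these two sources.

This paper identifies a third source, the envelope itself. A policy generated at one parameter value can raise the envelope at distant values. As a result, each iteration can raise the number of policies to the power $N$, which neither successive approximations nor Howard's algorithm run separately at each parameter value can keep doing. In all of our examples the discount factor is arbitrary and the answer is a single policy.

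Two ingredients are borrowed. Iterating a tent map to create many affine pieces is standard (see Telgarsky 2016), and our chain of choices and averages resembles that of Melekopoglou and Condon (1994). Fearnley and Savani (2015) used a clock to make a policy improvement method evaluate circuits. Their computation takes exponentially many iterations. Ours takes few iterations and is spread across the parameter set.

Section 1 gives the upper bounds, and Section 2 develops a general construction. Section 3 uses it to obtain doubly exponential growth, Section 4 to match the upper bound, and Section 5 to prove PSPACE-completeness. Section 6 concludes.

## 1. The Algorithm and Upper Bounds

There are $n$ states. Each has either one action or two actions, labeled 0 and 1. The parameter $\rho$ lies in $\mathscr P=[-1,1]^N$, the discount factor is $\beta\in(0,1)$, and

$$h(i,\rho,a,v)=r(i,a,\rho)+\beta\sum_j p_{ij}(a)\,v(j,\rho),$$

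where $r$ is affine in $\rho$. A *policy* $\lambda$ assigns an action to each state. Its value $f_\lambda(i,\rho)$ is affine in $\rho$. A policy is *greedy* for $v$ at $\rho$ if its action maximizes $h(i,\rho,\cdot,v)$ at every state $i$.

Starting from a set $\Lambda_0$ containing one policy, the algorithm computes

$$\bar f_t(i,\rho)=\max_{\lambda\in\Lambda_t}f_\lambda(i,\rho)$$

and lets $\Lambda_{t+1}$ collect the greedy policies for $\bar f_t$ as $\rho$ ranges over $\mathscr P$. It stops when the set repeats. The original algorithm also discards policies that never attain $\bar f_t$. This does not alter $\bar f_t$. Our lower bounds count affine pieces of $\bar f_t(i,\cdot)$, so they survive any such pruning.

A *tie rule* specifies, for each $t$ and $\rho$, a nonempty set of greedy policies to retain. White and El-Deib describe both retaining all of them and selecting one through a parameter dependent policy. If all are retained, ties alone can produce $2^n$ policies, so an upper bound requires a selection. The *standard* rule resolves every tie in favor of action 0.

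Define $e_1=N$ and $e_{t+1}=N(e_t+2)$, so that

$$e_t=N^t+2(N+N^2+\cdots+N^{t-1}).$$

**Proposition 1.** *Assume the standard tie rule, and let $t\ge1$.*

*(a) $|\Lambda_t|\le(n+1)^{e_t}$.*

*(b) Suppose that Howard's algorithm is run separately at each $\rho$ from a common initial policy, or that successive approximations is run from a function affine in $\rho$. As $\rho$ varies, at most $(n+1)^{Nt}$ sequences of policies occur in the first $t$ steps.*

**Proof.** We use Theorem 3.6 of Montúfar, Ren and Zhang (2022). It states that a map on $\mathbf R^N$ with $n$ coordinates, each a maximum of $M$ affine functions, has at most

$$\sum_{j=0}^N\binom nj(M-1)^j$$

regions of linearity. This number is at most $(1+n(M-1))^N$.

In particular, $n$ hyperplanes form at most $(n+1)^N$ open cells. Hence, for affine functions $\ell_1,\dots,\ell_n$, the set $\{i:\ell_i(\rho)>0\}$ takes at most $(n+1)^N$ values. To see this, choose one point for each value and subtract a small positive constant from every $\ell_i$. The chosen points then lie in distinct open cells. Thus an affine $v$ yields at most $(n+1)^N$ greedy policies.

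For (a), let $M=|\Lambda_t|$. The function $\bar f_t$ is affine on each closed region of linearity, so

$$|\Lambda_{t+1}|\le(1+n(M-1))^N(n+1)^N .$$

The right side equals $(n+1)^N$ when $M=1$, and it never exceeds $((n+1)^2M)^N$. Induction gives (a).

For (b), the policies chosen so far determine the current value vector as an affine function of $\rho$. Each sequence therefore has at most $(n+1)^N$ continuations. ∎

For $N=2$, the exponents in (a) are $2,8,20,44,\dots$, while those in (b) are $2,4,6,8,\dots$.

## 2. A Class of Layered Problems

A *network* is an ordered list of states, each having one *expression* per action. An expression is an affine function of $\rho$ plus a nonnegative linear combination of the values of earlier states. We use the same symbol for a state and its value, and we describe a two-action state by the pair (expression 0, expression 1). Policies are evaluated by substitution. Greedy actions are found by comparing expressions.

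Every network gives a Markov decision process with any prescribed discount factor $\beta$. Let $w$ be the largest sum of state coefficients in an expression, put $\kappa=\beta/(1+w)$, and rescale the value of the $i$th state by $\kappa^i$. The coefficients of each expression now sum to at most $\beta$. Divide them by $\beta$ to obtain transition probabilities, and send the remaining probability to an absorbing state with zero reward. Rescaling changes neither greedy actions nor numbers of pieces, so we may work with networks throughout.

We specify our examples through small networks $\mathscr L_1,\dots,\mathscr L_T$, called *layers*, with $\mathscr L_0$ empty. We use the following terms.

- A *bit* is a two-action state of a layer.
- A *probe* over a layer is an expression $u$ in the states of that layer. Its value under a policy $b$ of the layer is $u(b,\rho)$.
- Given a set $B$ of policies of the layer, $\langle u\rangle(\rho)=\max_{b\in B}u(b,\rho)$.
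- A *test* over the layer is a finite real linear combination of terms $\langle u\rangle$.

Every affine function of $\rho$ is a probe and a test, even over $\mathscr L_0$. Suppose that each bit of $\mathscr L_s$ has been assigned a test over $\mathscr L_{s-1}$. The next lemma makes iteration $s$ set the bits of layer $s$ according to their tests.

**Lemma 1.** *There are a network containing the states of all the layers and an initial policy $\lambda^0$ with the following properties under every tie rule. Here $1\le s\le T$, and $B_s$ is the set of restrictions to $\mathscr L_s$ of the policies in $\Lambda_s$.*

*(a) At each bit of $\mathscr L_s$, expression 1 minus expression 0, evaluated at $\bar f_{s-1}$, equals the bit's test computed with $B_{s-1}$.*

*(b) Under a policy in $\Lambda_s$, the states of $\mathscr L_s$ have the values that they would have in $\mathscr L_s$ alone.*

*(c) The policy $\lambda^*$ that takes action 1 at every two-action state is uniquely optimal for every $\rho$, and $\Lambda_{T+2}=\{\lambda^*\}$.*

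*(d) From a certain policy that differs from $\lambda^*$ in one state, one iteration leads to $\{\lambda^0\}$.*

*The number of states is linear in $T$ plus the total number of layer states and distinct probes. For rational data, the network can be constructed in polynomial time.*

**Proof.** Call a constant $C$ *large* for expressions $\alpha$ and $\gamma$ if $C>\sup|\alpha|+\sup|\gamma|$. The suprema range over $\rho\in\mathscr P$ and over all ways of giving each earlier state its value under some policy, possibly a different policy for each state. Constants will be chosen in the order of the states.

*The clock.* Begin with the states

$$c_0=(0,\,1),\qquad c_s=(0,\;2c_{s-1}-1),\quad s=1,\dots,T+1 .$$

Let $\lambda^0$ take action 1 at $c_0$ and action 0 at all other two-action states. By induction, every policy in $\Lambda_t$ gives $c_s$ action and value 1 if $s\le t$, and action and value 0 otherwise. In particular, the algorithm cannot stop while the clock is advancing.

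*Switches.* For $1\le s\le T$, let $[\alpha\to\gamma]_s$ denote the state

$$\bigl(\alpha-C,\;\;\gamma-2C(1-c_{s-1})\bigr),$$

where $C$ is large for $\alpha$ and $\gamma$. Action 0 is strictly better when $c_{s-1}=0$, and action 1 is strictly better when $c_{s-1}=1$. Under a policy in $\Lambda_t$, the switch therefore has value $\alpha-C$ if $t<s$ and value $\gamma$ if $t\ge s$.

*Layers.* Before layer $s$, insert a switch $G_u=[u\to0]_s$ for every probe $u$ used by its tests and for the zero probe. Give these switches a common constant $C$.

Consider a bit $(\gamma^0,\gamma^1)$ of the layer. Write its test as $\sum_u(w^1_u-w^0_u)\langle u\rangle$ with nonnegative weights. By adding weight to the zero probe, we may assume that $\sum_u w_u^0=\sum_u w_u^1$. Just before the bit, insert switches $P^a=[0\to\gamma^a]_s$, $a=0,1$, with a common constant. Replace expression $a$ of the bit by

$$P^a+\sum_u w_u^aG_u .$$

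Under a policy in $\Lambda_s$, we have $P^a=\gamma^a$ and $G_u=0$, which proves (b). Under a policy in $\Lambda_{s-1}$, the states $P^0$ and $P^1$ have the same constant value, and $G_u=u-C$. By (b) for the preceding layer, the envelope at $G_u$ is $\langle u\rangle-C$. The constants cancel between the two actions, which proves (a).

*Termination.* Go through the two-action states outside the clock in order. At state $i$, add $C_ic_{T+1}$ to expression 1, where $C_i$ is large for the two existing expressions. Since $c_{T+1}=0$ under $\Lambda_0,\dots,\Lambda_T$, properties (a) and (b) are unaffected.

Once all clock values equal 1, action 1 is strictly greedy everywhere. Hence $\Lambda_{T+2}=\{\lambda^*\}$. The policy $\lambda^*$ is also strictly greedy for its own value, so it is uniquely optimal. This proves (c).

For (d), change the action of $\lambda^*$ at $c_0$ to 0. Then $c_s=1-2^s$ for every $s$, and in particular $c_{T+1}\le-1$. The unique greedy policy is $\lambda^0$.

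The number of states is evident from the construction. Finally, $|c_s|\le2^{T+1}$ under every policy, and the large constants occur only as additive terms or as coefficients of clock states. Each successive state thus adds only polynomially many digits to the bounds needed to choose them. ∎

Our layers are built from two components. A *flag* is a bit with expressions $(0,1)$. A *chain* of length $m$ in a scalar $x$ consists of the states $U_0=x$ and $W_0=0$, the states

$$U_j=(W_{j-1},\,U_{j-1}),\qquad W_j=\tfrac12(U_{j-1}+W_{j-1})+4^{-j},\qquad j=1,\dots,m,$$

and a final state $Y=U_m+W_m$. Its policies are *words* $b\in\{0,1\}^m$. We write $Y_j$ for the expression $U_j+W_j$.

Put $D_0(x)=x$ and $D_j=2|D_{j-1}|-1$. For each word $b$, let

$$I_b=\{x\in(-1,1):(2b_j-1)D_{j-1}(x)>0\text{ for }j=1,\dots,m\}.$$

By induction on $m$, these sets are the $2^m$ open intervals obtained by dividing $[-1,1]$ equally. The function $D_m$ maps each of them affinely onto $(-1,1)$.

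**Lemma 2.** *Let $U_j^*$ and $W_j^*$ be the maxima of $U_j$ and $W_j$ over all words.*

*(a) $U_j^*-W_j^*=4^{-j}D_j$.*

*(b) If $x\in I_b$, then $b$ attains all of these maxima. If, in addition, $b'$ first differs from $b$ at position $l\le j$, then*

$$Y_j(b,x)-Y_j(b',x)\ge2^{l-j}4^{1-l}|D_{l-1}(x)|>0 .$$

*(c) For every nonempty set $B$ of words, $\max_{b\in B}Y(b,x)$ has exactly $|B|$ affine pieces on $[-1,1]$.*

**Proof.** The coefficients are nonnegative, so taking the larger expression at every bit maximizes all states at once. Therefore

$$U_j^*-W_j^*=\tfrac12|U_{j-1}^*-W_{j-1}^*|-4^{-j}.$$

This gives (a) and the first assertion of (b).

Since $Y_j=U_j+\frac12Y_{j-1}+4^{-j}$, the expression $Y_j$ equals $\sum_{i=1}^j2^{i-j}U_i$ plus a term independent of the word. Relative to $b$, the word $b'$ loses $4^{1-l}|D_{l-1}(x)|$ at $U_l$ and gains nowhere. This proves the inequality.

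Each word $b$ is thus the unique maximizer of $Y$ on $I_b$, and (c) follows. ∎

## 3. The Case of Two or More Parameters

If every word is present on a chain in $\rho_k$, then the envelope reveals which interval contains $\rho_k$. The next iteration can record this information for all $N$ coordinates on one chain that is $N$ times as long.

**Proposition 2.** *Let $N\ge2$ and $T\ge1$, and fix $\beta\in(0,1)$. There are a problem with $n=O(N^{T+1})$ states and at most four successors per action, and an initial policy, such that the following hold under every tie rule.*

*(a) For each $t=1,\dots,T$, some $\bar f_t(i,\cdot)$ has $2^{N^t}$ affine pieces. Hence $|\Lambda_t|\ge2^{N^t}$.*

*(b) One policy $\lambda^*$ is uniquely optimal for every $\rho$, and $\Lambda_{T+2}=\{\lambda^*\}$.*

*(c) The same growth occurs, one iteration later, from a policy that differs from $\lambda^*$ in one state.*

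*If $\beta$ is rational, the data are rational and have length polynomial in $n$.*

**Proof.** Let $\mathscr L_s$ consist of $N$ chains of length $N^s$, the $k$th being a chain in $\rho_k$. In layer 1, give bit $j$ of every chain the test $\rho_j$. In layer $s+1$, index the bits of every chain by the pairs $(k,j)$ with $1\le k\le N$ and $1\le j\le N^s$, in lexicographic order. Give bit $(k,j)$ the test

$$\langle U^k_{j-1}\rangle-\langle W^k_{j-1}\rangle, \tag{1}$$

where the superscript refers to chain $k$ of layer $s$. Apply Lemma 1.

We claim that every word occurs on every chain of layer $s$ among the policies in $\Lambda_s$. For $s=1$, choose $\rho$ in the appropriate open orthant.

If the claim holds for $s$, Lemma 2(a) shows that (1) equals $4^{1-j}D_{j-1}(\rho_k)$. Given words $b^1,\dots,b^N$ of length $N^s$, choose $\rho$ with $\rho_k\in I_{b^k}$ for every $k$. Every greedy policy at this $\rho$ writes the concatenation $b^1\cdots b^N$ on every chain of layer $s+1$. This proves the claim.

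Part (a) now follows from Lemmas 1(b) and 2(c). Parts (b) and (c), and the size of the problem, follow from Lemma 1. Each expression involves at most three states, and the absorbing state is the fourth successor. ∎

### Example 1

Take $N=2$ and $T=6$. Layer $s$ and its switches use at most $10\cdot2^s+7$ states, so the whole problem has fewer than 1,400 states. The first six policy sets have at least

$$4,\quad16,\quad256,\quad2^{16},\quad2^{32},\quad2^{64}$$

members, even after pruning. The eighth set has one member.

For $N=2$ and general $T$, we obtain $2^{\Omega(n)}$ policies within $\log_2n$ iterations. By Proposition 1(a), no problem reaches such a size under the standard rule in fewer than $\log_2n-\log_2\log_2n-O(1)$ iterations.

On the same problem, Howard's algorithm run separately at each $\rho$ also reaches $\lambda^*$ within $T+2$ steps, because the clock behaves in the same way. By Proposition 1(b), these runs use only $n^{O(\log n)}$ policies in total under the standard rule.

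We remark that Proposition 2 extends in two directions. First, its proof applies to any bounded parameter set containing the cube. After an affine change of variables, it therefore covers the simplex of importance weights for three or more criteria.

Second, generalized policy improvement compares the quantities $\max_{\lambda\in\Lambda_t}h(i,\rho,a,f_\lambda)$ instead of $h(i,\rho,a,\bar f_t)$. The arguments for the clock, the switches and termination apply unchanged to this comparison. When a bit is set, each of its expressions contains at most one term that varies with $\lambda$, so the two comparisons agree there. Hence Proposition 2 also holds when generalized policy improvement is iterated over all parameter values.

## 4. The Case of a Fixed Number of Iterations

The bound in Proposition 1(a) allows two further factors of $n$ per coordinate in each iteration. One arises because different states may have different breakpoints. The other arises because many states may change action between consecutive breakpoints. We now attain both.

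**Proposition 3.** *Fix $N\ge1$, $t\ge1$ and $\beta\in(0,1)$, and assume the standard tie rule. The maximum of $|\Lambda_t|$ over $n$-state problems and initial policies is $\Theta(n^{e_t})$. The lower bound holds for the number of pieces of one function $\bar f_t(i,\cdot)$, in problems where one policy is uniquely optimal for every $\rho$.*

**Proof.** Proposition 1(a) gives the upper bound. For each integer $q\ge2$, we construct a problem with $O(q)$ states and at least $q^{e_t}$ pieces. Padding with one-action states then gives the result for all large $n$.

Layer $s$ consists of $N$ chains of length $m_s$, one in each coordinate, and flags $z_1,\dots,z_{m_s}$. Bit $j$ of every chain and the flag $z_j$ receive the same test. By Lemma 1(a) and the standard rule, they take the same action in each policy of $\Lambda_s$. We may thus regard $B_s$ as a set of words of length $m_s$. This set depends only on layers $1,\dots,s$ and their tests, so later tests may be chosen with knowledge of it.

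We will arrange that $|B_s|\ge q^{e_s}$. In layer 1, use the tests $\rho_k-\theta$ for every $k$ and for $q-1$ distinct thresholds $\theta\in(-1,1)$. Then $m_1=N(q-1)$ and $|B_1|=q^N$.

Suppose that layer $s$ has been constructed. Put $M=|B_s|\ge2$ and $Q=2q$. Fix a coordinate $x=\rho_k$, and let $Y$ be the final state of its chain. We design tests that depend only on $x$ and have at least $q^2M$ outcome vectors.

*Separating the breakpoints.* By Lemma 2(c), $\langle Y\rangle$ has $M-1$ breakpoints in $(-1,1)$. Exactly two words attain the maximum at each of them. Indeed, if three did, the one with intermediate slope could not be the unique maximizer anywhere.

Let $\omega=\sum_j2^jz_j$, which takes distinct values on distinct words. For a small $\delta>0$, put

$$E_i=\langle Y+i\delta\omega\rangle,\qquad i=0,\dots,Q+2 .$$

At a given breakpoint, name the two words $b$ and $b'$ so that $\Delta=\omega(b')-\omega(b)>0$. Introduce the local coordinate

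$$y=\frac{Y(b,x)-Y(b',x)}{\delta\Delta}.$$

Choose $\delta$ so small that, at every breakpoint, the interval $0\le y\le Q+2$ lies in $(-1,1)$ and no third word attains any $E_i$ there. On this interval,

$$E_i=Y(b,x)+i\delta\,\omega(b)+\delta\Delta\max(i-y,0).$$

Second differences therefore give hat functions:

$$H_i:=E_{i-1}-2E_i+E_{i+1}=\delta\Delta\max(1-|y-i|,0),\qquad i=1,\dots,Q+1. \tag{2}$$

*The tests.* Near each breakpoint, mark the $Q^2$ points

$$y=i+\frac{l-1/2}{Q},\qquad1\le i,l\le Q .$$

At each marked point, the word $b$ of that breakpoint is the unique maximizer of $Y$ in $B_s$. Choose $\varepsilon>0$ smaller than its lead over the other words, and smaller than every positive value of an $H_i$, at all marked points. Use three families of tests:

$$\langle Y+\varepsilon z_j\rangle-\langle Y\rangle-\varepsilon/2,\qquad j=1,\dots,m_s, \tag{3a}$$

$$H_i-\varepsilon,\qquad i=1,\dots,Q+1, \tag{3b}$$

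$$\sum_{i\text{ even}}H_i-\frac lQ\sum_iH_i,\qquad l=1,\dots,Q-1. \tag{3c}$$

At a marked point, (3a) equals $\varepsilon(b_j-\frac12)$, so its signs determine $b$. By (2), the signs of (3b) determine $\lfloor y\rfloor$. Moreover, $\sum_iH_i=\delta\Delta$, and the sum over even $i$ equals $\delta\Delta$ times the distance from $y$ to the nearest odd integer. The signs of (3c) then determine $y$.

Each word belongs to at most two breakpoints. The number of outcome vectors is therefore at least

$$\tfrac12(M-1)Q^2\ge q^2M .$$

*The next layer.* Assign these tests, for all $N$ coordinates, to the positions of layer $s+1$. The coordinates vary independently, so

$$m_{s+1}=N(m_s+4q),\qquad|B_{s+1}|\ge(q^2M)^N\ge q^{e_{s+1}} .$$

For fixed $N$ and $t$, the first $t$ layers have $O(q)$ states and $O(q)$ distinct probes. Lemma 1 with $T=t$ and Lemma 2(c) complete the proof. ∎

## 5. The Single Parameter Case

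One might hope to avoid listing $\Lambda_t$ by evaluating $\bar f_t$ only where it is needed. This works for successive approximations and for Howard's algorithm, whose $t$th iterates at a given rational $\rho$ can be computed in time polynomial in $t$ and the input length. It is unlikely to work here, because a maximum over $\Lambda_t$ can act as a quantifier.

**Proposition 4.** *Fix a rational $\beta\in(0,1)$, let $N=1$, and assume the standard tie rule. Given a problem with rational data, an initial policy, a state $i$, and $t$ in unary, it is PSPACE-complete to decide whether $\bar f_t(i,0)>0$. Hardness holds under every tie rule, even when one policy is uniquely optimal for all $\rho$.*

**Proof.** *Membership.* By Cramer's rule, the coefficients of every $f_\lambda$ have polynomial length. The selected greedy policy can change only at a breakpoint of the envelope or at a root of an action difference on one of its affine pieces. These points are rationals whose length is bounded by a polynomial independent of $t$.

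Every member of $\Lambda_{t+1}$ is therefore generated at such a point, at an endpoint of $\mathscr P$, or at the midpoint of two of these. To evaluate $\bar f_{t+1}$, enumerate the rationals in $\mathscr P$ of the required length. At each one, evaluate $\bar f_t$ recursively, find the greedy policy, and update a running maximum. The recursion uses polynomial space.

*Hardness.* Take a quantified Boolean formula with variables $b_1,\dots,b_m$, quantified in that order, and with a matrix in conjunctive normal form. Write $x$ for the parameter.

Layer $s$ contains one chain in $x$ of length $\min(s,m+1)$. The bit of layer 1 has test $x$. In later layers, bit $j$ has test $\langle U_{j-1}\rangle-\langle W_{j-1}\rangle$. As in Proposition 2, induction shows that every word occurs and that this test equals $4^{1-j}D_{j-1}(x)$. Over every layer from $m+1$ onward, the functions $D_0,\dots,D_{m+1}$ are thus available as tests. So is $|D_m|=(D_{m+1}+1)/2$.

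From now on, the *word* of a policy of a layer means the first $m$ bits of its chain. We add flags to the layers from $m+2$ onward. Say that the flags $z$ of layer $s$ *represent* Boolean functions $\phi_z$ if

1. every member of $B_s$ with word $b$ has $z\le\phi_z(b)$ for every flag $z$;
2. for every $b$, some member with word $b$ has equality for all flags.

Suppose that $g$ is a test with $|g|\le K$ on $[-1,1]$. Suppose also that, on the middle half of each $I_b$, it is positive when $\phi(b)=1$ and negative when $\phi(b)=0$. Give a flag the test

$$g-2K|D_m|. \tag{4}$$

Outside the middle halves we have $|D_m|>\frac12$, so (4) is negative. In the middle half of $I_b$, the generated word is $b$, and (4) is negative unless $\phi(b)=1$. At the midpoint of $I_b$, (4) equals $g$. Flags with tests of this form therefore represent their functions. Taking $g=\pm D_{j-1}$ and $K=1$ represents all literals in layer $m+2$.

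Next, let $\zeta$ be a sum of $r\ge1$ flags of a layer whose flags represent functions. For $0\le j\le m$, put

$$\varepsilon=4^{-m}/r,\qquad Z=\frac{\langle Y_j+\varepsilon\zeta\rangle-\langle Y_j\rangle}{\varepsilon}.$$

Then $0\le Z\le r$. Let $x$ lie in the middle half of $I_b$, so that its distance from the endpoints is at least $2^{-m-1}$. For $l\le m$, the function $D_{l-1}$ has constant sign and slope $\pm2^{l-1}$ on $I_b$. Hence $|D_{l-1}(x)|\ge2^{l-m-2}$.

By Lemma 2(b), a word that differs from $b$ in its first $j$ positions loses at least $2^{-j-m}\ge\varepsilon r$ in $Y_j$. The flags cannot outweigh this loss. Words that agree with $b$ in those positions lose nothing. Consequently,

$$Z(x)=\max\Bigl\{\sum_{z\text{ in }\zeta}\phi_z(b'):\ b'_1=b_1,\dots,b'_j=b_j\Bigr\}.$$

In the next layer we may use (4) with $K=r$ and $g=\pm(Z-\theta)$, where $\theta\in\{\frac12,\frac32,\dots,r-\frac12\}$. With $j=m$, this represents a disjunction, conjunction or negation of represented functions. With $r=1$, $j<m$, and a function of $b_1,\dots,b_{j+1}$, it represents existential quantification over $b_{j+1}$. Two additional negations give universal quantification.

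We represent the clauses, then their conjunction, and then the quantifiers from the inside outward. After $T=O(m)$ layers, one flag $z$ represents the truth value of the formula. By Lemma 1(b), $\bar f_T(z,0)$ is positive if the formula is true and zero otherwise. All tests have rational coefficients of polynomial length, so Lemma 1 gives a polynomial time reduction. The optimal policy is unique by Lemma 1(c). ∎

## 6. Conclusions

The finite convergence theorem of White and El-Deib cannot be strengthened to a running time polynomial in the sizes of the input and the answer. This remains so with two parameters, a fixed discount factor, and an initial policy that is wrong in one state. For fixed $N$ and $t$ and the standard tie rule, the exact worst-case exponent of the policy set is $e_t$. It exceeds the bound $Nt$ for successive approximations from the second iteration onward. Unless P = PSPACE, no alternative representation allows the same iterates to be evaluated in polynomial time.

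Proposition 1(b) indicates a remedy for the doubly exponential growth: use each policy only at the parameter values where it was generated. Our examples are worst-case constructions with widely differing reward scales. They do not address typical instances, or variants that add one policy at a time. The growth rate when all transitions are deterministic also remains open.
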